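# A complete class theorem for possibilistic instance-based learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic instance-based learning declares a case possible if it is similar enough to an observed one. It is shown that, in an asymptotic worst-case sense, no other method does better when the frequencies of cases are arbitrary. Cases are drawn independently from a concept, according to an unknown density with respect to a fixed reference probability measure. A learner is complete if it eventually covers almost all of what occurs. Its excess is the reference measure of what it wrongly declares possible, in the upper limit and for the least favorable density. For every complete learner there is a similarity measure whose maximum rule is complete and has no larger excess on any concept. This yields a necessary and sufficient condition for a family of concepts to be learnable. In Euclidean space with an absolutely continuous reference measure, the ordinary distance is optimal on almost every translate of every concept. A second characterization treats representative sampling with finitely many labels. The comparisons concern limits, not rates of convergence.

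*Keywords:* Possibility theory; Instance-based learning; Similarity; Learning from positive examples; Support estimation; Sample bias

## 1. Introduction

Observation can establish that something is possible, but the failure to observe it does not establish that it is impossible. A learner who wants to know which cases can occur must therefore go beyond the data without ever being told that it has gone too far. Frequencies are a doubtful guide here, since a case may be rare merely because of the way the data was collected.

Hume [11] held that all reasoning from experience rests on similarity. Hüllermeier [10] takes this as the starting point of possibilistic instance-based learning (IBL). In its basic form, the method evaluates a case by its largest similarity to an observed one. It aims at the set of existing cases rather than at their probabilities, and he argues that it remains meaningful when the sample is not representative.

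Hume's claim, however, is stronger than the claim that similarity is useful. It says that there is no alternative. A learner might count cases, fit models, or search the sample for relations among many cases at once. Could it then learn something that no similarity measure reveals?

In this paper we show that it cannot, provided that the frequencies are arbitrary and performance is judged in the limit. We call a learner *sound* if the set of cases it wrongly declares possible becomes negligible under a fixed reference measure. We call it *complete* if the probability of missing the next case tends to zero. The main results are as follows.

- Every complete learner is matched, on all concepts simultaneously, by the maximum rule of a single similarity measure (Theorem 5).
- A family of concepts can be learned soundly and completely if and only if its members are closed, up to null sets, under a common similarity measure (Theorem 7). For classifiers, this is the hypothesis that sufficiently similar instances have the same label (Corollary 8).
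- In $\mathbb R^d$ with an absolutely continuous reference measure, a complete learner can improve on the Euclidean rule only for a null set of translates of any given concept (Theorem 9).

Section 2 gives the background and discusses earlier work. Section 3 introduces the maximum rule, and Section 4 compares it with arbitrary learners. Learnable families are characterized in Section 5. Section 6 turns to representative samples, for which counting does help. Section 7 gives a summary.

## 2. Background on possibilistic learning

### 2.1. Possibility as evidential support

Let $\mathcal X$ be a set of instances and $\mathcal L$ a set of labels. Given cases $\langle x_i,\lambda_i\rangle$, the estimate proposed in [7] and developed in [10] is

$$\delta_n(x,\lambda)=\max_{1\le i\le n}\min\{\sigma_{\mathcal X}(x,x_i),\sigma_{\mathcal L}(\lambda,\lambda_i)\},\tag{1}$$

where $\sigma_{\mathcal X}$ and $\sigma_{\mathcal L}$ are similarity measures. The target is the set $C\subseteq\mathcal X\times\mathcal L$ of cases that can occur. An instance may have several possible labels.

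We work on an arbitrary probability space $(\mathcal Z,\mathcal F,\mu)$ of cases. A *concept* is a measurable set $C\subseteq\mathcal Z$. The *reference measure* $\mu$ weighs errors and may be known to the learner. In the *labeled setting*, $\mathcal Z=\mathcal X\times\mathcal L$ with $|\mathcal L|=m<\infty$, and $\mu$ is the product of a probability measure $\nu$ on $\mathcal X$ and the uniform distribution on $\mathcal L$.

### 2.2. Soundness and completeness

Let $\mathcal D(C)$ be the set of probability densities with respect to $\mu$ that vanish almost everywhere outside $C$. It is a complete metric space under the $L^1$ norm. The learner observes independent cases with an unknown density $f\in\mathcal D(C)$.

A *learner* $A$ is a sequence of measurable functions $a_n:\mathcal Z^n\times\mathcal Z\to[0,1]$. The value $a_n(z_1,\dots,z_n;z)$ is the degree to which, or the probability with which, $z$ is declared possible. Thus crisp, graded and randomized methods are all admitted. The mean output is

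$$A_n^f(z)=\int a_n(z_1,\dots,z_n;z)\prod_{i=1}^n f(z_i)\,d\mu^n .$$

The learner is *complete at $f$* if $\int(1-A_n^f)f\,d\mu\to0$. It is *complete* if this holds for every density. Its *excess* is

$$e_A(C,f)=\limsup_{n\to\infty}\int_{\mathcal Z\setminus C}A_n^f\,d\mu,\qquad e_A(C)=\sup_{f\in\mathcal D(C)}e_A(C,f),$$

with $e_A(C)=0$ if $\mu(C)=0$. The learner is *sound for $C$* if $e_A(C)=0$. Either requirement alone is trivial, since one may declare everything, or nothing, possible.

We shall repeatedly use an elementary fact. If $0\le\varphi_n\le1$ and $P'\ll P$ are finite measures, then

$$\int\varphi_n\,dP\to0\quad\Longrightarrow\quad\int\varphi_n\,dP'\to0.\tag{2}$$

In particular, completeness at $f$ means that $A_n^f\to1$ in $L^1(\mu)$ on the set $\{f>0\}$.

### 2.3. Learning from positive cases

For formal languages, identification from positive data was characterized by Angluin [2]. The conflict between validity and coverage has recently been studied for language generation [12]. These results concern countable domains. For learning from positive examples under restrictions on the combinatorial dimension, see [14,16].

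In statistics, Devroye and Wise [6] estimate the support of a distribution by a union of balls. Their estimator is a level cut of (1). Kernel methods for learning closed sets are developed in [3]. Such results give sufficient conditions in a geometry that is fixed beforehand. Our contribution is the converse, in which a geometry is extracted from an arbitrary learner. We are not aware of an earlier necessary and sufficient condition for general families of measurable sets in this model.

Several ingredients have known origins. The distance used in Lemma 2 is a many-variable form of the neighborhood distance of Lovász and Szegedy [15]. Hiding a distribution in a finely scattered set is a familiar device for lower bounds (see, e.g., [5]). Category and weak compactness arguments were applied to consistent testing by Dembo and Peres [4]. The step specific to our problem is Lemma 3, which deals with arbitrary measurable functions of the whole sample.

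## 3. The maximum rule

Let $\mathcal P_0=\{\mathcal Z\},\mathcal P_1,\mathcal P_2,\dots$ be finite measurable partitions, each refining the preceding one. They define the *hierarchical similarity*

$$\sigma(z,z')=\sup\{1-2^{-k}\mid z,z'\text{ lie in the same cell of }\mathcal P_k\}.$$

This function is reflexive, symmetric and min-transitive, hence a similarity relation in the sense of Zadeh [20].

For a concept $C$, let $C^{(k)}$ be the union of the cells $Q\in\mathcal P_k$ with $\mu(Q\cap C)>0$. These sets decrease to the *closure*

$$\overline C=\bigcap_k C^{(k)} .$$

Since there are only countably many cells, $\mu(C\setminus\overline C)=0$. We call $C$ *closed* if also $\mu(\overline C\setminus C)=0$.

A *budget* is a nondecreasing function $b\ge1$ with $b(n)\to\infty$ and $b(n)/n\to0$. Put $k_n=\max\{k\le n\mid|\mathcal P_k|\le b(n)\}$, so that $k_n$ is nondecreasing and tends to infinity. The *maximum rule* $M$ declares possible the set

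$$C_n^{\rm est}=\Big\{z\;\Big|\;\max_{i\le n}\sigma(z,z_i)\ge1-2^{-k_n}\Big\},\qquad C_0^{\rm est}=\emptyset.$$

This is the union of the occupied cells of $\mathcal P_{k_n}$.

In the labeled setting, each $\mathcal P_k$ with $k\ge1$ can be refined to a partition into sets $Q\times\{\lambda\}$, where $Q$ runs through the partition of $\mathcal X$ generated by the sections of the original cells. We then say that $\sigma$ has *product form*. In this case $C_n^{\rm est}$ is a level cut of (1), with $\sigma_{\mathcal L}$ the equality relation. Refinement can only shrink closures.

**Proposition 1.** *For every hierarchical similarity and every budget, the following hold.*

(a) *The maximum rule is complete.*

(b) *For every sequence of cases, at most $b(n)$ indices $i\le n$ satisfy $z_i\notin C_{i-1}^{\rm est}$.*

(c) *For every sequence of cases in $\overline C$, one has $C_n^{\rm est}\subseteq C^{(k_n)}$. In particular, $e_M(C)\le\mu(\overline C\setminus C)$.*

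**Proof.** If the cells have probabilities $p_Q$, then the next case is missed with probability

$$\sum_{Q\in\mathcal P_{k_n}}p_Q(1-p_Q)^n\le|\mathcal P_{k_n}|/n.\tag{3}$$

This gives (a). If $i\le n$ and $z_i\notin C_{i-1}^{\rm est}$, then $z_i$ is the first case in its cell of $\mathcal P_{k_n}$, which gives (b).

For (c), note that $C^{(k_n)}$ is a union of cells and contains $\overline C$. Moreover, $\mu(C^{(k_n)}\setminus C)\to\mu(\overline C\setminus C)$, and a sample from $f\in\mathcal D(C)$ lies in $\overline C$ almost surely. □

Parts (b) and the inclusion in (c) require no statistical assumptions.

## 4. Comparison with arbitrary learners

### 4.1. The similarity measure of a learner

A learner treats two cases as similar if exchanging one for the other has little effect on its output. To make this precise, let $\Phi_{n,i}(z)\in L^1(\mu^n)$ be the function obtained from $a_n$ by fixing the $i$th sample case at $z$. Its arguments are the other $n-1$ cases and the query.

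Given a hierarchical similarity, write $Q_k(z)$ for the cell of $\mathcal P_k$ that contains $z$, and put

$$\omega_{n,k}(z)=\max_{i\le n}\ \sup_{z',z''\in Q_k(z)}\|\Phi_{n,i}(z')-\Phi_{n,i}(z'')\|_1 .$$

This function is constant on cells and bounded by 1. We call $\sigma$ *adapted to $A$* if $\omega_{n,k}(z)\to0$ as $k\to\infty$, for all $n$ and $z$.

**Lemma 2.** *Every learner has an adapted hierarchical similarity. It can be chosen so that each of countably many prescribed measurable sets is a union of cells of some $\mathcal P_k$. In the labeled setting it can be chosen in product form.*

**Proof.** The function $a_n$ is measurable with respect to the product of copies of some countably generated sub-$\sigma$-algebra of $\mathcal F$. Hence all its sections $\Phi_{n,i}(z)$ lie in a separable subspace of $L^1(\mu^n)$. Let $(g_{n,j})_j$ be dense in this subspace. By Fubini's theorem, the countably many sets

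$$B_{n,i,j,r}=\{z\mid\|\Phi_{n,i}(z)-g_{n,j}\|_1<1/r\}$$

are measurable. List them together with the prescribed sets, and let $\mathcal P_k$ be generated by the first $k$ members of the list.

Given $n,i,r$ and $z$, there is a $j$ with $z\in B_{n,i,j,r}$. For large $k$ this set contains $Q_k(z)$, so that $\Phi_{n,i}$ varies by at most $2/r$ on $Q_k(z)$. Thus $\sigma$ is adapted. The stated properties are preserved under refinement to product form. □

### 4.2. Imitation of cases

We now show that a learner cannot distinguish cases in $\overline C$ from suitably distributed cases in $C$. The obvious idea is to move each case to a similar one in $C$. This is not enough, because $\omega_{n,k}$ controls an exchange only on average over the other cases. Once these have been moved as well, they may lie in a set of tiny measure on which the learner behaves quite differently.

The remedy is to move the cases at many widely separated levels of similarity. With high probability, no level is then used twice.

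**Lemma 3.** *Let $\sigma$ be adapted to $A$, let $\mu(C)>0$, and let $u=\mathbb I_{\overline C}/\mu(\overline C)$. For every bounded $f\in\mathcal D(C)$, every $s\in(0,1)$, $n\ge1$ and $\varepsilon>0$, there is an $h\in\mathcal D(C)$ such that*

$$\big\|A_n^{(1-s)f+sh}-A_n^{(1-s)f+su}\big\|_1<\varepsilon.$$

**Proof.** Move the mass of $u$ in each cell of $\mathcal P_k$ to the part of that cell which lies in $C$:

$$u_k=\sum_{Q\in\mathcal P_k:\ \mu(Q\cap C)>0}\Big(\int_Qu\,d\mu\Big)\frac{\mathbb I_{Q\cap C}}{\mu(Q\cap C)} .$$

No mass is lost, since $\overline C\subseteq C^{(k)}$. Thus $u_k$ is a bounded member of $\mathcal D(C)$. By dominated convergence,

$$\theta_k=\int\omega_{n,k}\,u\,d\mu\longrightarrow0\qquad(k\to\infty).$$

Write $A_n[f_1,\dots,f_n]$ for the mean output when the cases are independent and the $i$th has density $f_i$. If all densities outside position $i$ are bounded by $\beta$, then

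$$\big\|A_n[\dots,u,\dots]-A_n[\dots,u_k,\dots]\big\|_1\le\beta^{n-1}\theta_k,\tag{4}$$

where the exchange takes place in position $i$. Indeed, $u$ and $u_k$ give the same mass to each cell. We can therefore couple $\zeta\sim u$ and $\zeta'\sim u_k$ so that they lie in the same cell of $\mathcal P_k$. The left-hand side of (4) is at most $\beta^{n-1}\,\mathbb E\|\Phi_{n,i}(\zeta)-\Phi_{n,i}(\zeta')\|_1$, and this expectation is at most $\theta_k$.

Fix an integer $J>2n^2/\varepsilon$. Choose levels $l_1,\dots,l_J$ successively as follows. Let $\beta_j$ be a common bound for $f,u,u_{l_1},\dots,u_{l_{j-1}}$, and take $l_j$ so large that

$$\beta_j^{\,n-1}\theta_{l_j}<\varepsilon/(2n).\tag{5}$$

Put $h=J^{-1}\sum_{j=1}^Ju_{l_j}$.

Assign to the $n$ positions independent indices, equal to $0$ with probability $1-s$ and to each $j\in\{1,\dots,J\}$ with probability $s/J$. Let index $0$ stand for $f$. If each $j\ge1$ stands for $u$, we obtain a sample from $(1-s)f+su$. If it stands for $u_{l_j}$, we obtain a sample from $(1-s)f+sh$.

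The probability that some positive index occurs twice is at most $n^2/J<\varepsilon/2$. Since two mean outputs differ by at most 1, such assignments contribute less than $\varepsilon/2$ to the distance in question.

Now fix an assignment with distinct positive indices. Replace $u$ by $u_{l_j}$ one position at a time, in increasing order of $j$. When index $j$ is treated, every other position carries one of the densities $f,u,u_{l_1},\dots,u_{l_{j-1}}$. By (4) and (5), this step changes the mean output by less than $\varepsilon/(2n)$. There are at most $n$ steps. Averaging over the assignments proves the lemma. □

### 4.3. The complete class theorem

**Theorem 4.** *Let $\sigma$ be adapted to $A$, and let $\mu(C)>0$. Suppose that $A$ is complete at every bounded density in $\mathcal D(\overline C)$. Then there is a dense $G_\delta$ set of densities $f\in\mathcal D(C)$, each positive almost everywhere on $C$, for which*

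$$\liminf_{n\to\infty}\int_{\overline C}(1-A_n^f)\,d\mu=0.\tag{6}$$

*Each of them satisfies $e_A(C,f)\ge\mu(\overline C\setminus C)$.*

**Proof.** For $r\ge1$, let

$$U_r=\Big\{f\in\mathcal D(C)\;\Big|\;\int_{\overline C}(1-A_n^f)\,d\mu<1/r\text{ for some }n\ge r\Big\}.$$

This set is open, because $\|A_n^f-A_n^{f'}\|_1\le n\|f-f'\|_1$.

To see that it is dense, take a bounded $f\in\mathcal D(C)$ and $s\in(0,1)$. With $u$ as in Lemma 3, the density $g=(1-s)f+su$ is bounded, belongs to $\mathcal D(\overline C)$, and is at least $s$ on $\overline C$. Completeness at $g$ gives an $n\ge r$ with

$$\int_{\overline C}(1-A_n^g)\,d\mu<1/(2r).$$

Apply Lemma 3 with this $n$ and $\varepsilon=1/(2r)$. The resulting density $(1-s)f+sh$ belongs to $U_r$ and is within $2s$ of $f$. Since $s$ is arbitrary and bounded densities are dense, $U_r$ is dense.

Next, let $V_r$ be the set of $f\in\mathcal D(C)$ with $\mu(C\cap\{f=0\})<1/r$. Mixing with the uniform density on $C$ shows that $V_r$ is dense. It is also open. For if $f\in V_r$, then $\mu(C\cap\{f\le t\})<1/r$ for some $t>0$, and

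$$\mu(C\cap\{f'=0\})\le\mu(C\cap\{f\le t\})+\|f-f'\|_1/t .$$

By Baire's theorem, $\bigcap_r(U_r\cap V_r)$ is a dense $G_\delta$ set. Its members are positive almost everywhere on $C$ and satisfy (6). The bound on the excess follows from (6). □

In other words, a learner that covers what occurs cannot avoid extrapolating by similarity. For topologically generic frequencies, it declares nearly the whole closure possible at infinitely many sample sizes.

**Theorem 5.** *For every complete learner $A$ there is a hierarchical similarity whose maximum rule $M$, with any budget, is complete and satisfies*

$$e_M(C)\le e_A(C)\qquad\text{for every concept }C.$$

*In the labeled setting, $M$ can be taken to be a level cut of (1).*

**Proof.** Take $\sigma$ from Lemma 2. If $\mu(C)>0$, then Proposition 1 and Theorem 4 give $e_M(C)\le\mu(\overline C\setminus C)\le e_A(C)$. If $\mu(C)=0$, both sides are zero. □

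In Wald's terminology [19], the maximum rules form an essentially complete class among the complete learners, with the excess as risk function.

**Corollary 6.** *Let $\mu$ be nonatomic, let $A$ be complete, and let $0<\varepsilon<1$. Then there is a concept $C$ with $\mu(C)<\varepsilon$ and $e_A(C)>1-\varepsilon$.*

**Proof.** Enumerate the cells of positive measure of an adapted similarity. From the $j$th cell choose a subset of positive measure less than $\varepsilon2^{-j}$, and let $C$ be the union of these subsets. Then $\mu(\overline C)=1$, and Theorem 4 applies. □

## 5. Learnable families of concepts

### 5.1. A characterization

Background knowledge may tell us that the target lies in a family $\mathcal C$. Call $\mathcal C$ *learnable* if some learner is sound for every $C\in\mathcal C$ and complete at every $f\in\mathcal D(C)$, $C\in\mathcal C$. Nothing is demanded for other densities. The family need not be countable or have any measurable structure.

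**Theorem 7.** *For every family $\mathcal C$ of concepts, the following are equivalent.*

(i) *$\mathcal C$ is learnable.*

(ii) *There is a hierarchical similarity under which every $C\in\mathcal C$ is closed.*

(iii) *There is a hierarchical similarity whose maximum rule, with any budget, is complete and is sound for every $C\in\mathcal C$.*

(iv) *There is a countable family $\mathcal B$ of measurable sets such that, for every $C\in\mathcal C$ and $\varepsilon>0$, some $B\in\mathcal B$ satisfies $\mu(C\setminus B)=0$ and $\mu(B\setminus C)<\varepsilon$.*

**Proof.** Proposition 1 shows that (ii) implies (iii), and (iii) clearly implies (i). If (ii) holds, the finite unions of cells form a family as in (iv). If (iv) holds, let $\mathcal P_k$ be generated by the first $k$ members of $\mathcal B$. Then $\mu(C\setminus B)=0$ implies $\overline C\subseteq B$ for $B\in\mathcal B$, and (ii) follows.

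It remains to derive (ii) from (i). Let $A$ learn $\mathcal C$, which we may assume nonempty. Choose $D_1,D_2,\dots\in\mathcal C$ whose union $D$ has maximal measure among all countable unions of members of $\mathcal C$. Then $\mu(C\setminus D)=0$ for every $C\in\mathcal C$. By Lemma 2, there is an adapted similarity for which $D$ and each $D_j$ are unions of cells at some level.

Fix $C\in\mathcal C$. By the choice of the partitions,

$$\overline C\subseteq D\qquad\text{and}\qquad\overline{C\cap D_j}=\overline C\cap D_j .$$

If $\mu(C\cap D_j)=0$, the latter set is empty. Otherwise Theorem 4 applies to $C\cap D_j$, because its closure lies in $D_j$ and $A$ is complete at all densities in $\mathcal D(D_j)$. By (6), there is an $f\in\mathcal D(C\cap D_j)\subseteq\mathcal D(C)$ with

$$\mu\big((\overline C\cap D_j)\setminus C\big)\le e_A(C,f)=0 .$$

Taking the union over $j$ gives $\mu(\overline C\setminus C)=0$. □

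Together with Proposition 1, this shows that independence of the observations does not enlarge what can be learned. Suppose that some method learns $\mathcal C$ from independent samples. Then a maximum rule misses at most $b(n)$ of the first $n$ cases of *any* sequence, however slowly the budget grows. On every sequence in $\overline C$, the measure of what it wrongly declares possible tends to zero, with a bound that does not depend on the sequence.

Condition (iv) is a one-sided, countable form of bracketing. It holds whenever $\mathcal C$ is a countable union of families with finite bracketing numbers. For such families, see Adams and Nobel [1] and van Handel [18].

### 5.2. Classification with a reject option

Consider the labeled setting and a family $\mathcal H$ of measurable classifiers $h:\mathcal X\to\mathcal L$. Training instances are drawn from an unknown distribution $P\ll\nu$ and labeled by $h$. A classification method may refuse to answer.

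Call the method *reliable* if, for all such $P$ and all $h\in\mathcal H$, both the expected $\nu$-probability of a wrong answer and the expected $P$-probability of a refusal tend to zero. This is an asymptotic form of the requirement of Goldwasser et al. [8], who give finite-sample guarantees for classes of finite VC dimension.

**Corollary 8.** *A reliable method for $\mathcal H$ exists if and only if there is a hierarchical similarity on $\mathcal X$ with the following property. For every $h\in\mathcal H$ and $\nu$-almost every $x$, there is a cell containing $x$ on which $h=h(x)$ almost everywhere.*

**Proof.** Since $\mathcal L$ is finite, the property says exactly that the graphs of all $h\in\mathcal H$ are closed under the corresponding similarity in product form.

Given a reliable method, declare $\langle x,\lambda\rangle$ possible if the method answers $\lambda$ at $x$. This learner is sound for the graphs. By (2), the $P$-probability of a wrong answer also tends to zero, so the learner is complete at every density on a graph. Theorem 7, followed by refinement to product form, gives the property.

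Conversely, use the maximum rule and answer only if exactly one label is declared possible. A wrong answer requires that a wrong label be declared possible. A refusal requires this, or that the correct label be missed. Reliability follows from Proposition 1 and (2). □

Thus the usual inductive bias of IBL is necessary, as well as sufficient, for reliable learning under arbitrary absolutely continuous sample bias.

### 5.3. Euclidean instance spaces

So far, the similarity depends on the learner. In Euclidean space one fixed choice suffices for almost every position of a concept.

Consider the labeled setting with $\mathcal X=\mathbb R^d$, and suppose that $\nu$ has a Lebesgue density $p$. For a Borel concept $C$, write $C_\lambda=\{x\mid\langle x,\lambda\rangle\in C\}$. Let $K_\lambda$ be the closed set of points all of whose neighborhoods meet $C_\lambda$ in positive Lebesgue measure. Let $K$ be the concept with sections $K_\lambda$. Translations act on instances and leave labels unchanged.

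The *ball rule* $R$ declares $\langle x,\lambda\rangle$ possible if an observed instance with label $\lambda$ lies within distance $r_n$ of $x$. Here $r_n\to0$ and $nr_n^d\to\infty$, as in [6].

**Theorem 9.** *In this setting, the following hold.*

(a) *The ball rule is complete. For every complete learner $A$, every Borel concept $C$ and Lebesgue-almost every $v\in\mathbb R^d$,*

$$e_R(C+v)\le\mu\big((K\setminus C)+v\big)\le e_A(C+v).$$

(b) *A translation-invariant family of Borel concepts is learnable if and only if all its members have Lebesgue-null differences $K_\lambda\setminus C_\lambda$. In that case the ball rule learns it.*

**Proof.** A fixed cube can be divided into $O(r_n^{-d})$ cells of diameter at most $r_n$. Applying the bound (3) to these cells for each label, and then enlarging the cube, proves completeness.

A sample from a density on $C+v$ lies almost surely in the closed set $K+v$. The output of $R$ lies in the $r_n$-neighborhood of that set, taken separately for each label. This gives the first inequality in (a), for every $v$.

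We next show that, for any hierarchical similarity,

$$\mu\big((K+v)\setminus\overline{C+v}\big)=0\quad\text{for almost every }v.\tag{7}$$

Fix a cell $Q$ and put $W_Q=\{v\mid\mu(Q\cap(C+v))=0\}$. For each label, define

$$q_\lambda(x)=\mathbb I_Q(x,\lambda)\,p(x),\qquad w_\lambda(x)=\int_{W_Q}q_\lambda(x+v)\,dv .$$

The function $w_\lambda$ is nonnegative, and it is continuous because translation is continuous in $L^1(\mathbb R^d)$. By Fubini's theorem, $\int_{C_\lambda}w_\lambda\,dx=0$. Hence $w_\lambda$ vanishes on $K_\lambda$. A second application of Fubini's theorem gives $\mu(Q\cap(K+v))=0$ for almost every $v\in W_Q$.

The complement of $\overline{C+v}$ is the union of the cells $Q$ with $v\in W_Q$. As there are countably many cells, (7) follows. For a similarity adapted to $A$, (7) and Theorem 4 give the second inequality in (a).

For (b), suppose that the family is learnable. By Theorem 7 and (7), each member satisfies $\nu((K_\lambda\setminus C_\lambda)+v)=0$ for almost every $v$. The integral of this quantity over $v$ is the Lebesgue measure of $K_\lambda\setminus C_\lambda$, which is therefore zero. The converse follows from the completeness of $R$ and the first inequality in (a) with $v=0$. □

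Part (a) resembles Le Cam's theorem that superefficiency is confined to null sets of parameters [13].

### 5.4. An illustrative example

The following example shows that Theorem 7 cannot be strengthened to preserve convergence that is uniform over the family.

**Example 10.** Let $\mathcal Z=\prod_{k\ge1}\{1,\dots,2^k\}$ with the uniform product measure. Let $\mathcal C$ consist of the sets $C_{k,c}=\{z\mid z(k)=c\}$.

Fix $T$ and consider the following learner. If all observed cases agree in some coordinate beyond $T$, it declares possible every $z$ that agrees with $z_1$ in some coordinate beyond $T$. Otherwise it declares possible every $z$ that agrees with an observed case in all of the first $T$ coordinates. For any target in $\mathcal C$, the wrongly included set has measure at most $2^{-T}$.

For $2\le i\le n+1$, consider the event that the cases $z_1,\dots,z_{n+1}$ other than $z_i$ agree in a coordinate beyond $T$, while $z_i$ agrees with $z_1$ in no such coordinate. These $n$ events are disjoint and equally likely. Together with (3), this bounds the probability of a miss by $(1+2^{T(T+1)/2})/n$. If $T$ grows slowly enough with $n$, both errors tend to zero uniformly over all targets and densities.

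Now fix a maximum rule and a sample size $n$. For each cell $Q\in\mathcal P_{k_n}$, the functions $\mu(Q\mid z(k))-\mu(Q)$ are projections of $\mathbb I_Q$ onto mutually orthogonal subspaces. Hence they tend to zero in $L^2$ as $k\to\infty$. We can therefore choose $c_k$ so that $\mu(Q\mid C_{k,c_k})\to\mu(Q)$ for all these cells.

For uniform sampling from $C_{k,c_k}$, the expected measure of the output then tends to a limit of at least $1-b(n)/n$, by (3). Meanwhile $\mu(C_{k,c_k})\to0$. Thus no maximum rule of Section 3 is uniformly sound on this family.

## 6. Existence versus frequency

The preceding results allow arbitrary sample bias. We now return to the labeled setting and suppose that the instances are drawn from $\nu$ itself, so that only the probabilities $\Pr(\lambda\mid x)$ are unknown. The densities in question are $f(x,\lambda)=m\Pr(\lambda\mid x)$, and we call them *representative*. In this section, every concept assigns at least one possible label to each instance.

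Fix any hierarchical similarity in product form whose cells generate the $\sigma$-algebra, assuming that one exists. This is the case, for example, if $\mathcal X$ is a separable metric space with its Borel sets. Let $E_k$ denote averaging with respect to $\mu$ over the cells of $\mathcal P_k$. Then $L^1(\mu)$ is separable, and $E_k\psi\to\psi$ in $L^1$ for every integrable $\psi$.

**Theorem 11.** *In this setting, the following are equivalent for a family $\mathcal C$.*

(i) *Some learner is complete at all representative densities and satisfies $e_A(C,f)=0$ for every $C\in\mathcal C$ and every representative $f\in\mathcal D(C)$.*

(ii) *There is a positive sequence $t_k\to0$ such that*

$$\mu\big(\{E_k\mathbb I_C>t_k\}\setminus C\big)\to0\qquad\text{for every }C\in\mathcal C.\tag{8}$$

**Proof.** Assume (ii). On a cell $Q\in\mathcal P_k$ of positive measure, let $\hat f_n$ be the number of cases in $Q$ divided by $n\mu(Q)$. On null cells put $\hat f_n=0$. The Cauchy–Schwarz inequality gives

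$$\mathbb E\|\hat f_n-E_kf\|_1\le\sqrt{|\mathcal P_k|/n}.$$

Let $k=k(n)\to\infty$ so slowly that this bound is $o(t_k)$. Declare $z$ possible if $\hat f_n(z)\ge2mt_k$.

By Markov's inequality, the set where $|\hat f_n-E_kf|\ge mt_k$ has expected measure tending to zero. Since $E_kf\le mE_k\mathbb I_C$ for representative $f\in\mathcal D(C)$, condition (8) shows that the excess is zero. Completeness follows from $E_kf\to f$ and $t_k\to0$.

Conversely, assume (i). Let $f_C$ be the representative density that chooses uniformly among the possible labels of each instance, so that $f_C\ge\mathbb I_C$. For integers $N,r\ge1$, put

$$\mathcal C_{N,r}=\Big\{C\in\mathcal C\;\Big|\;\int(1-\mathbb I_C)A_n^{f_C}\,d\mu\le1/r\text{ for all }n\ge N\Big\}.$$

For each $r$, these families cover $\mathcal C$ as $N$ varies. We claim that, given $N,r$ and $t>0$, all sufficiently large $k$ satisfy

$$\mu\big(\{E_k\mathbb I_C>t\}\setminus C\big)\le2/r\qquad\text{for every }C\in\mathcal C_{N,r}.\tag{9}$$

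Suppose not. Then there are $l_j\to\infty$ and $C_j\in\mathcal C_{N,r}$ such that $F_j=\{E_{l_j}\mathbb I_{C_j}>t\}\setminus C_j$ has measure greater than $2/r$. Passing to a subsequence, we obtain weak-star limits in $L^\infty(\mu)$:

$$\mathbb I_{C_j}\to g,\qquad\mathbb I_{F_j}\to\varphi,\qquad f_{C_j}\to f.$$

The density $f$ is representative, and $f\ge g$, $0\le\varphi\le1-g$ and $\int\varphi\,d\mu\ge2/r$. For integrable $\psi$,

$$\int\psi\,E_{l_j}\mathbb I_{C_j}\,d\mu=\int(E_{l_j}\psi)\,\mathbb I_{C_j}\,d\mu\to\int\psi g\,d\mu .$$

Thus the inequalities $t\,\mathbb I_{F_j}\le E_{l_j}\mathbb I_{C_j}$ pass to the limit and give $t\varphi\le g$.

Products, in separate variables, of bounded weak-star convergent sequences converge weak-star. Indeed, it suffices to test them against product functions, whose span is dense in $L^1$. Testing against $a_n$ gives

$$\int(1-g)A_n^f\,d\mu\le1/r\qquad(n\ge N).$$

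Completeness at $f$ implies that $A_n^f\to1$ in $L^1$ on $\{g>0\}$. Since $\varphi$ vanishes outside this set,

$$2/r\le\int\varphi\,d\mu\le\int_{\{g>0\}}(1-g)\,d\mu\le1/r.$$

This contradiction proves (9).

Finally, choose $T_1<T_2<\cdots$ so that (9) holds for $t=1/q$, all $N,r\le q$ and all $k\ge T_q$. Put $t_k=1/q$ for $T_q\le k<T_{q+1}$, and $t_k=1$ for $k<T_1$. For every $C\in\mathcal C$ and every $r$, the upper limit in (8) is then at most $2/r$. □

The rule in this proof accepts $z$ if $\min\{1,\hat f_n(z)/(2mt_k)\}=1$. It therefore aggregates support by the bounded sum, another of the operators considered in [10], with weights that depend on the sample size.

Counting is a real advantage here. Every family whose indicators are totally bounded in $L^1(\mu)$ satisfies (8). For then $\varepsilon_k=\sup_C\|E_k\mathbb I_C-\mathbb I_C\|_1\to0$, and one can take $t_k=\sqrt{\varepsilon_k}+2^{-k}$.

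To illustrate, let $\mathcal X=\mathbb R$, let $\nu$ be uniform on $[0,1]$, and let $O$ be a dense open set of finite length. Let label 1 be possible on a translate of $O$ and label 2 everywhere. This family is totally bounded, because $v\mapsto\mathbb I_{O+v}$ is continuous in $L^1(\nu)$ and vanishes at infinity. It can thus be learned from representative samples. By Theorem 9(b), it cannot be learned under arbitrary sample bias.

Even representative samples do not suffice for all concepts.

**Corollary 12.** *In the setting of Theorem 11, let $\nu$ be nonatomic and $m\ge2$. No estimator of the set $\{\langle x,\lambda\rangle\mid\Pr(\lambda\mid x)>0\}$ is consistent, in expected $\mu$-measure of the symmetric difference, for all conditional label distributions.*

**Proof.** Such an estimator would satisfy (i) for the family of all concepts. Take $(t_k)$ from (ii), and choose $l_1<l_2<\cdots$ with $l_1\ge1$ and $t_{l_j}<2^{-j-1}$. Let $B_j\subseteq\mathcal X$ occupy the fraction $2^{-j-1}$ of each instance cell at level $l_j$, and put $B=\bigcup_jB_j$. Then $\nu(B)\le1/2$.

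Let one label be possible exactly on $B$ and all others everywhere. For this concept, the measure in (8) is at least $1/(2m)$ at every level $l_j$, a contradiction. □

The conditional probabilities themselves can be estimated consistently in $\mathbb R^d$ [17], and consistent classification is possible in all separable metric spaces [9]. In this sense it is harder to learn which labels are possible than to learn how probable they are.

## 7. Summary and future work

We have compared possibilistic extrapolation with all measurable learning methods, for a fixed reference measure and in the limit of large samples.

- *Arbitrary frequencies.* Every complete learner is matched in worst-case excess by a maximum rule. A family is learnable exactly if its members are closed under a common hierarchical similarity.
- *Choice of the similarity.* In Euclidean space with an absolutely continuous reference measure, a translation-invariant family that can be learned at all is learned by the ordinary ball rule.
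- *Representative frequencies.* Additive aggregation learns strictly more. Its scope is described by a common rate of decay for the local density of the concepts at points outside them.

The similarity in Theorem 5 depends on the learner and on the reference measure, and we make no claim that it can be computed efficiently. Example 10 shows that other methods can have uniform guarantees which the maximum rules lack. A finite-sample theory would therefore have to admit richer forms of extrapolation. The merging of cases into rules, outlined in [10], is a natural candidate.
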